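# Noisy Sparse Subspace Clustering Does Not Over-Segment: Graph Expansion from Isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse subspace clustering (SSC) groups points near a union of subspaces by regressing each point on the others and partitioning the resulting graph. Existing theory shows when this graph has no edges between clusters, but not whether each cluster holds together. On noisy data, exact clustering has required a merging step and noise smaller than a restricted eigenvalue of the data. We prove that under Gaussian noise the unmodified Lasso graph has no sparse cut through any cluster, provided each cluster is sampled from a distribution with good isoperimetry and mildly regular marginals. With $L$ clusters, the $(L+1)$th eigenvalue of the normalized Laplacian is then at least inverse polylogarithmic at the usual tuning. This holds for every arrangement of the subspaces, even when false edges are present. For separated subspaces we obtain exact clustering without post-processing for symmetric log-concave clusters, which may be anisotropic, and the noise may be larger than the signal. The subspace dimension must be at least polylogarithmic in the number of points.

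## 1 INTRODUCTION

Motion trajectories, images of an object under changing light, and many other kinds of data lie near a union of low-dimensional subspaces. Subspace clustering asks which points share a subspace. Sparse subspace clustering (SSC) [6] writes each point as a sparse combination of the others, uses the coefficients as edge weights, and applies spectral clustering.

Its success depends on two things. Edges should rarely join different clusters, and each cluster should be well connected. The first is well understood: under separation conditions there are no false edges at all [17, 18, 21]. This is the *self-expressiveness property* (SEP). The second is the *graph connectivity problem*. Nasihatkon and Hartley [14] showed that a cluster can fall apart in dimension four and above, even for noiseless points in general position.

Wang, Wang and Singh [20] obtained exact clustering of noisy data by merging the components of the graph afterwards. They assume SEP, and they require the noise to be smaller than the least singular value of *every* $d$ points in a $d$-dimensional cluster. They expect this restricted eigenvalue to be exponentially small for random data, and they conjecture that the assumption can be relaxed when the noise is Gaussian.

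We show that for sampled data in high dimension, both the assumption and the merging step can be removed. What holds a cluster together is the isoperimetry of its distribution.

- **No over-segmentation (Theorem 3.1).** Every cut of the weighted Lasso graph pays in proportion to the number of points it separates from their cluster. This gives a spectral gap. It needs neither SEP nor any separation between the subspaces.
- **Exact clustering (Theorem 3.2).** For separated subspaces, the components of the graph are exactly the clusters. This covers the standard model of uniform points on spheres. It also covers all symmetric log-concave clusters of moderate anisotropy, with no rotation invariance.

The proof rests on the fact that the Lasso residual is a 1-Lipschitz function of the response. We hold out a small fraction of the data and show that thresholding inner products with this residual certifies edges among the held-out points. Nearby points then choose nearly the same neighbors. By isoperimetry, almost every point of a cluster is near any set of probability $1/4$. So if one side of a cut attracts a quarter of a cluster, it attracts almost all of it.

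### 1.1 Problem setup and notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $P_{\mathcal S}$ for the projection onto $\mathcal S$. Let $\mathcal S_1,\dots,\mathcal S_L\subseteq\mathbb R^n$ be subspaces of dimension $d$, with affinities $\mathrm{aff}(\mathcal S,\mathcal S')=\|P_{\mathcal S}P_{\mathcal S'}\|_F\le\sqrt d$. Let $\mu_\ell$ be a distribution on $\mathcal S_\ell$ with $\mathbb Ex=0$ and $\mathbb E\|x\|^2=1$. Given labels $z_1,\dots,z_N$, we observe
$$y_i=x_i+\varepsilon_i,\qquad x_i\sim\mu_{z_i},\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I/n),$$
where all $x_i,\varepsilon_i$ are independent and $\sigma>0$. The clusters are $V_\ell=\{i:z_i=\ell\}$. In the *semi-random model*, $\mu_\ell$ is uniform on the unit sphere of $\mathcal S_\ell$.

With $Y=(y_1,\dots,y_N)$, noisy SSC solves, for each $i$,
$$\min_{c_i\in\mathbb R^N}\ \tfrac12\|y_i-Yc_i\|^2+\lambda\|c_i\|_1\quad\text{s.t. } c_{ii}=0. \tag{1.1}$$
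The solution is almost surely unique. The similarity graph has weights $C_{ij}=|c_{ij}|+|c_{ji}|$, and $\mathrm{cut}(W)=\sum_{i\in W,\,j\notin W}C_{ij}$. The eigenvalues of its normalized Laplacian are $\omega_1\le\omega_2\le\cdots$. SEP means that $C_{ij}=0$ whenever $z_i\ne z_j$.

## 2 RELATED WORK

Table 1 lists the closest guarantees for SSC on noisy data. Soltanolkotabi, Elhamifar and Candès [18] prove that each point has many correct neighbors, and explicitly leave the spectral clustering step unanalyzed. Large degrees do not imply connectivity. Connectivity in turn does not exclude nearly disconnected pieces [1], which is why we bound weighted cuts.

**Table 1.** Guarantees for SSC on noisy data.

| Result | Points in a cluster | Noise | Conclusion |
|---|---|---|---|
| [21] | deterministic or uniform | Gaussian or adversarial | SEP |
| [18] | uniform | Gaussian | SEP, many true neighbors |
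| [20] | deterministic | below the restricted eigenvalue | exact after merging, given SEP |
| Theorem 3.1 | isoperimetric, regular marginals | Gaussian, may exceed the signal | expansion, without SEP |
| Theorem 3.2 | uniform or symmetric log-concave | Gaussian, may exceed the signal | exact, without merging |

Several papers change the program to encourage connectivity. They use a nuclear norm [22], a ridge term [23], ordered weights [15] or dropout [5]. For uniform points, clustering guarantees are also known for other graphs, built by thresholding [8, 12] or greedy search [16]. We know of no published proof that the graph of (1.1) itself is connected within clusters under Gaussian noise.

Three steps of our proof adapt known ideas. Lemma A.1 is a crude form of a theorem of Adamczak et al. [2], proved with the flat vectors of [4]. The comparison of sample sizes in Lemma A.2 comes from scenario optimization [7]. The tensor argument in Lemma A.3 is a Welch-type bound, close to that of Latała and Nayar [11].

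## 3 EXPANSION OF THE NOISY SSC GRAPH

We first treat arbitrary subspaces, then add separation to obtain exact clustering. Finally we show that the main assumption cannot simply be dropped.

### 3.1 Arbitrary subspaces

In this subsection the labels are i.i.d., and each label has probability at least $\pi_0>0$. Our main assumption says that no cluster distribution has a bottleneck.

**Assumption 3.1 (Isoperimetry).** For every $\ell$ and every smooth $f:\mathbb R^n\to\mathbb R$,
$$\mathrm{Var}_{\mu_\ell}f\le\frac{\beta^2}{d}\,\mathbb E_{\mu_\ell}\|\nabla f\|^2 .$$

The semi-random model has $\beta^2\le2$. Any log-concave distribution with covariance $\Sigma$ has $\beta^2=O(d\|\Sigma\|\log d)$, by Klartag's theorem (Fact C.3). The assumption also holds for the image of a standard Gaussian under any $(\beta/\sqrt d)$-Lipschitz map.

We collect the secondary parameters in one number. Let $C_0$ be a large absolute constant, and fix any
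$$\Gamma\ \ge\ \max\Big\{\frac{C_0\log N}{\pi_0},\ \ \beta+\sigma,\ \ \frac1{\lambda\sqrt d}\Big\}. \tag{3.1}$$
When $\pi_0$, $\beta$, $\sigma$ and $\lambda\sqrt d$ are constants, one may take $\Gamma=O(\log N)$.

The second assumption prevents the relevant one-dimensional marginals from ending abruptly at the Lasso threshold.

**Assumption 3.2 (Regular marginals).** At least one of the following holds.

- (a) $\sigma^2/n\ge 1/(\Gamma^8d)$.
- (b) Each $\mu_\ell$ is Gaussian, or is a linear image of the uniform distribution on the sphere of $\mathbb R^d$.
- (c) $L=1$, and $\mu_1$ is symmetric about the origin with log-concave one-dimensional marginals.

In case (a) the noise supplies the regularity, and nothing is asked of the clusters beyond isoperimetry. Cases (b) and (c) allow arbitrarily small noise.

Finally, $\lambda$ must not be so large that the graph is empty. Define
$$\Delta=N\min_\ell\Pr\big(|\langle y_1,y_2\rangle|>2\lambda\ \big|\ z_1=\ell\big),\qquad \theta=\min\{1,\Delta/d\}.$$

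**Theorem 3.1 (No over-segmentation).** Suppose Assumptions 3.1 and 3.2 hold and $\min\{d,\Delta\}\ge\Gamma^{100}$. With probability at least $1-e^{-\Gamma/4}$, every $W\subseteq[N]$ and every $\ell$ satisfy
$$\mathrm{cut}(W)\ \ge\ \Gamma^{-104}\,\theta\sqrt d\,\min\{|V_\ell\cap W|,\ |V_\ell\setminus W|\}, \tag{3.2}$$
and
$$\omega_{L+1}\ \ge\ \Gamma^{-220}\,\theta^2. \tag{3.3}$$

The proof is in Appendix A. In particular, each cluster lies in a single connected component. The proof also gives $\|c_i\|_1\le\Gamma^3\sqrt d$, so for $\theta=1$ the factor $\sqrt d$ in (3.2) is optimal up to powers of $\Gamma$.

### 3.2 Separated subspaces

Now fix the labels, with any number of clusters of any sizes $N_\ell$. Take $\Gamma$ as in (3.1) with $\pi_0=1$. Redefine
$$\Delta=\min_\ell N_\ell\Pr(|\langle y,y'\rangle|>2\lambda),$$
where $y,y'$ are independent noisy points of cluster $\ell$, and keep $\theta=\min\{1,\Delta/d\}$.

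**Theorem 3.2 (Exact clustering).** Suppose Assumption 3.1 holds, each $\mu_\ell$ is symmetric with log-concave one-dimensional marginals, and $\min\{d,\Delta\}\ge\Gamma^{100}$. With probability at least $1-e^{-\Gamma/5}$ both of the following hold.

1. If SEP holds, the connected components of the graph are exactly $V_1,\dots,V_L$. Moreover $\omega_L=0$ and $\omega_{L+1}\ge\Gamma^{-220}\theta^2$.
2. SEP holds if $n\ge\Gamma^{10}d$ and $\mathrm{aff}(\mathcal S_\ell,\mathcal S_{\ell'})\le\sqrt d/\Gamma^5$ for all $\ell\ne\ell'$.

The proof is in Appendix B.

**Remark 1 (Choice of $\lambda$).** In Theorem 3.2, any $\lambda\le1/(16\sqrt d)$ gives $\Delta\ge\min_\ell N_\ell/4$. In the semi-random model, $\Delta\ge c\,e^{-4\lambda^2d}\min_\ell N_\ell$ for $\lambda\le1/8$, with $c>0$ absolute. Both bounds are proved in Appendix B. Thus the usual tuning $\lambda\asymp d^{-1/2}$ is covered, and $\theta$ is bounded below once every $N_\ell\ge d$.

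**Remark 2 (Range of parameters).** The noise level $\sigma$, the anisotropy $d\|\Sigma\|$ and $\log N$ may all grow as a small power of $d$. The subspaces may intersect. By comparison, [20] requires noise of norm below the restricted eigenvalue, which is at most one. Part 1 of Theorem 3.2 can also be combined with the sharper SEP conditions of [18, 21] wherever they apply.

**Remark 3 (Approximate SEP).** False edges do occur in the experiments of [20]. Let $\eta_\ell$ be $\mathrm{cut}(V_\ell)$ divided by the total degree of $V_\ell$, and let $D$ be the degree matrix. The unit vector along $D^{1/2}\mathbf 1_{V_\ell}$ has Rayleigh quotient $\eta_\ell$. By (3.3), its squared distance from the span of the first $L$ eigenvectors is at most $\eta_\ell\Gamma^{220}/\theta^2$. In the standard regime, the spectral embedding therefore tolerates an inverse polylogarithmic fraction of false weight.

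### 3.3 Discussion on Assumption 3.1

Conditions on covariance and tails cannot replace isoperimetry.

**Proposition 3.1.** For even $d$, there is a symmetric distribution on the unit sphere of a $d$-dimensional subspace $\mathcal S$, with covariance $P_{\mathcal S}/d$ and sub-Gaussian marginals, that has the following property. For $N=4d$, $n=d^2$, $\sigma=1$ and $\lambda=1/(16\sqrt d)$, its SSC graph is disconnected with probability tending to one as $d\to\infty$.

*Proof.* Split $\mathcal S$ into two orthogonal halves. Choose a half by a fair coin, then choose a uniform point on its unit sphere. With probability tending to one, each half receives at least $d$ points. Condition on the coins and apply Theorem 3.2 and Remark 1 to the two halves, whose affinity is zero. ∎

## 4 CONCLUSION

For high-dimensional clusters with good isoperimetry and regular marginals, the noisy SSC graph has no sparse cut through a cluster, whether or not SEP holds. For sampled data this confirms the conjecture of [20] in a strong form, since neither a restricted eigenvalue assumption nor a merging step is needed.

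The results are asymptotic. We have not optimized the exponents, and they give no useful bounds at practical sizes. We do not treat bounded $d$, the limit $\lambda\to0$, or adversarial noise. The fully deterministic model of [20] also remains open. Proposition 3.1 suggests that it needs a finite-sample substitute for isoperimetry.

## References

[1] H. Ackermann, M. Y. Yang, B. Rosenhahn. Unbiased sparse subspace clustering by selective pursuit. arXiv:1609.05057, 2016.

[2] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 2011.

[3] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[4] J. Bourgain, S. Dilworth, K. Ford, S. Konyagin, D. Kutzarova. Explicit constructions of RIP matrices and related problems. *Duke Math. J.*, 2011.

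[5] Y. Chen, C.-G. Li, C. You. Stochastic sparse subspace clustering. *CVPR*, 2020.

[6] E. Elhamifar, R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE TPAMI*, 2013.

[7] S. Garatti, M. Campi. Risk and complexity in scenario optimization. *Math. Program.*, 2022.

[8] R. Heckel, H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*, 2015.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[10] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[11] R. Latała, P. Nayar. Hadamard products and moments of random vectors. *Adv. Math.*, 2020.

[12] G. Li, Y. Gu. Theory of spectral method for union of subspaces-based random geometry graph. arXiv:1907.10906, 2019.

[13] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

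[14] B. Nasihatkon, R. Hartley. Graph connectivity in sparse subspace clustering. *CVPR*, 2011.

[15] U. Oswal, R. Nowak. Scalable sparse subspace clustering via ordered weighted $\ell_1$ regression. arXiv:1807.03746, 2018.

[16] D. Park, C. Caramanis, S. Sanghavi. Greedy subspace clustering. *NIPS*, 2014.

[17] M. Soltanolkotabi, E. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.

[18] M. Soltanolkotabi, E. Elhamifar, E. Candès. Robust subspace clustering. *Ann. Statist.*, 2014.

[19] R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 2013.

[20] Y. Wang, Y.-X. Wang, A. Singh. Graph connectivity in noisy sparse subspace clustering. *AISTATS*, 2016.

[21] Y.-X. Wang, H. Xu. Noisy sparse subspace clustering. *JMLR*, 2016.

[22] Y.-X. Wang, H. Xu, C. Leng. Provable subspace clustering: when LRR meets SSC. *NIPS*, 2013.

[23] C. You, C.-G. Li, D. Robinson, R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. *CVPR*, 2016.

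## APPENDIX A: PROOFS FOR ARBITRARY SUBSPACES

The standard facts we use are stated in Appendix C. Since $C_0$ is large, $\Gamma$ exceeds any absolute constant we need. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $N^{O(1)}e^{-\Gamma/2}$. We intersect only $N^{O(1)}$ such events, so the total failure probability is at most $e^{-\Gamma/4}$.

Set
$$b=\frac\Gamma{\sqrt d},\quad h=\frac{\Gamma^2}{\sqrt d},\quad \gamma=\frac{\Gamma^{-13}}{\sqrt d},\quad \nu=\sqrt{1+\sigma^2},\quad k=\min\Big\{\Delta,\frac d{\Gamma^{11}}\Big\}.$$
Assumption 3.1 applied to coordinates gives $\beta\ge1$. Hence $1\le\nu\le\Gamma$. Also $h/\lambda\le\Gamma^3$ and $\Gamma^{89}\le k\le N$.

Let $Q_\ell$ be the law of a noisy point of cluster $\ell$, and let $Q$ be the mixture law of $y_1$. By Fact C.2, under $Q_\ell$ or $\mu_\ell$ every 1-Lipschitz $f$ satisfies
$$\mathrm{Var}f\le b^2,\qquad \mathbb Ee^{|f-\mathbb Ef|/b}\le6,\qquad \Pr(|f-\mathbb Ef|>h)\le6e^{-\Gamma}. \tag{A.1}$$
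So for $y\sim Q_\ell$, each of the following fails with probability at most $6e^{-\Gamma}$.

- **(P1)** For a fixed vector $u$, $|\langle u,y\rangle|\le h\|u\|$. The same holds for $x\sim\mu_\ell$.
- **(P2)** $0.9\nu\le\|y\|\le1.1\nu$.
- **(P3)** For a fixed set $E$ with $Q_\ell(E)>6e^{-\Gamma}$, the point $y$ is within $3h$ of a point of $E$.

For (P3), the distance to $E$ vanishes on $E$, so by (A.1) its mean is at most $h$. Properties (P1) and (P2) also hold under $Q$. Define
$$G(u,t)=\Pr_{y'\sim Q}\big(|\langle u,y'\rangle|>t\big).$$

### A.1 Fresh points exceed the Lasso threshold

**Lemma A.1.** Let $Y$ have at most $N$ independent columns with law $Q$, and let $K=d/\Gamma^7$. W.o.p., every $c$ with at most $K$ nonzero entries satisfies $\nu\|c\|/2\le\|Yc\|\le2\nu\|c\|$.

*Proof.* Let $M$ be the maximum of $\|Yc\|$ over such unit vectors. Call a vector *flat* if its nonzero entries have equal modulus.

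Let $u,v$ be flat unit vectors with disjoint supports, where $|\mathrm{supp}\,u|\le|\mathrm{supp}\,v|=s\le K$. Condition on $Yu$. By (A.1),
$$\sum_{j\in\mathrm{supp}\,v}|\langle Yu,y_j\rangle|\le sh\|Yu\|$$
except with probability $(6e^{-\Gamma})^s$. There are at most $(3N^2)^s$ choices of $u$ and $\mathrm{supp}\,v$. So w.o.p. all such pairs satisfy $|\langle Yu,Yv\rangle|\le h\sqrt KM$.

A vector $c$ with sorted moduli $a_1\ge a_2\ge\cdots$ is a combination of flat unit vectors supported in $\mathrm{supp}\,c$, with coefficients $\sqrt s(a_s-a_{s+1})$. These coefficients sum to $\sum_sa_s(\sqrt s-\sqrt{s-1})\le\sqrt\Gamma\|c\|$. Let $c$ be a $K$-sparse unit vector and $E$ a uniformly random set of indices. Then
$$\Big|\|Yc\|^2-\sum_jc_j^2\|y_j\|^2\Big|=4\big|\mathbb E_E\langle Yc_E,Yc_{E^c}\rangle\big|\le4\Gamma h\sqrt KM\le M/10 .$$
By (P2), $M^2\le1.21\nu^2+M/10$, so $M\le1.2\nu$. It follows that $\|Yc\|^2\ge0.81\nu^2-0.12\nu\ge\nu^2/4$. ∎

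In the next two lemmas, $Z$ is a dictionary of $N'\in[N/2,N]$ independent points with law $Q$, and $R=R_Z$ is its Lasso residual map (Fact C.1).

**Lemma A.2.** For each $\ell$, w.o.p. over $Z$, the set $\mathcal G=\{y:G(R(y),\lambda)\ge k/(8N)\}$ has $Q_\ell(\mathcal G)\ge0.99$.

*Proof.* Let $y\sim Q_\ell$ be independent of $Z$, with Lasso solution $c$. By Markov's inequality it suffices to show that $y\in\mathcal G$ w.o.p. over the pair $(Z,y)$.

*Small supports.* By the definition of $\Delta$, the set $E=\{u:G(u,2\lambda)\ge\Delta/(2N)\}$ has $Q_\ell(E)\ge\Delta/(2N)$. By (P3), w.o.p. $y$ is within $3h$ of some $u\in E$. W.o.p. Lemma A.1 also holds for $Z$, and $y$ has inner product at most $1.1\nu h$ in modulus with every column.

On these events, if $c$ has at most $k$ nonzero entries, then
$$\|Zc\|^2\le\langle y,Zc\rangle\le1.1\nu h\sqrt k\,\|c\|\le3h\sqrt k\,\|Zc\| .$$
Hence $\|R(y)-u\|\le6h\sqrt k\le\lambda/h$. By (P1),
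$$G(R(y),\lambda)\ge G(u,2\lambda)-6e^{-\Gamma}\ge k/(8N).$$

*Large supports.* Fix $y$ and an integer $s$ with $k<s\le N'$, and put $v_0=k/(8N)$. Run the Lasso on $s$ independent points with law $Q$. Let $F$ be the event that all $s$ coefficients are nonzero, let $r$ be the residual, and put $v=G(r,\lambda)$.

Now enlarge this dictionary to $M$ points. By uniqueness, the support is exactly the first $s$ points if and only if $F$ holds and each added point $y'$ satisfies $|\langle r,y'\rangle|\le\lambda$. So the probability that the support has size $s$ and the residual has $G(\cdot,\lambda)<v_0$ is
$$p_M=\binom Ms\,\mathbb E\big[\mathbf 1_F\,\mathbf 1_{v<v_0}\,(1-v)^{M-s}\big].$$
Since $p_{2N'}\le1$,
$$p_{N'}\le(1-v_0)^{-N'}\binom{N'}s\Big/\binom{2N'}s\le e^{k/4}2^{-s}.$$
The sum over $s>k$ is at most $e^{-\Gamma}$. ∎

**Lemma A.3.** If $Q_\ell(\mathcal G)\ge0.99$, then $G(R(y),\lambda+2\gamma)\ge k/(30N)$ on a set of $Q_\ell$-measure at least $0.9$.

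*Proof.* Put $\tau=\sigma/\sqrt n$ and $\rho=\lambda/h\ge\Gamma^{-3}$. By (P1), $\|R(y)\|\ge\rho$ on $\mathcal G$. Write $y'=x'+\varepsilon'$.

*Case (a).* For $y\in\mathcal G$, the Gaussian variable $\langle R(y),\varepsilon'\rangle$ has standard deviation at least $\tau\rho\ge\Gamma^{-7}/\sqrt d\ge2\gamma\Gamma$. The standard normal tail satisfies
$$\bar\Phi(t+1/\Gamma)\ge\bar\Phi(t)/2-e^{-\Gamma}\qquad\text{for all real }t.$$
For $t\ge\sqrt{2\Gamma}$ the right side is negative. For smaller $t$, the hazard rate on $[t,t+1/\Gamma]$ is at most $\sqrt{2\Gamma}+2$, which gives the bound. Condition on $x'$ and apply this to both tails. We get $G(R(y),\lambda+2\gamma)\ge k/(16N)-2e^{-\Gamma}$, which suffices.

*A criterion for the other cases.* Put $q=\lceil\Gamma^{11}\rceil$, $p=2q$ and $\delta=\lambda/p\ge2\gamma$. For a symmetric log-concave variable $\xi$,
$$\|\xi\|_{L^p}>3\lambda\quad\Longrightarrow\quad\Pr(|\xi|>\lambda+\delta)\ge e^{-1}\Pr(|\xi|>\lambda). \tag{A.2}$$
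Indeed, if the conclusion fails, log-concavity of the tail gives $\Pr(|\xi|>\lambda+s\delta)\le e^{-s}$ for all $s\ge1$. Comparison with an exponential variable then gives $\|\xi\|_{L^p}\le\lambda+\delta(1+p)\le3\lambda$.

*Case (b).* Fix $y\in\mathcal G$, and let $\xi=\langle R(y),y'\rangle$ with $y'\sim Q_{\ell'}$. This is a sum of two independent symmetric terms, each a multiple of a Gaussian or of a coordinate on the sphere. That coordinate has $2q$th moment
$$\frac{(2q-1)!!}{d(d+2)\cdots(d+2q-2)}\ge\Big(\frac q{2ed}\Big)^q .$$
So each term has $L^p$ norm at least $\sqrt{q/(2e)}$ times its $L^2$ norm. By Jensen's inequality, $\|\xi\|_{L^p}\ge\sqrt{q/(4e)}\,\|\xi\|_{L^2}$.

If $\Pr(|\xi|>\lambda)\ge1/N$, Fact C.4 gives $\lambda\le\Gamma\|\xi\|_{L^2}$, so (A.2) applies. The remaining components $\ell'$ contribute at most $1/N$ to $G(R(y),\lambda)$. Therefore $G(R(y),\lambda+2\gamma)\ge(k/8-1)/(eN)\ge k/(30N)$.

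*Case (c).* We may assume that (a) fails, so $\tau<\Gamma^{-4}/\sqrt d$. Write $\mathcal S=\mathcal S_1$ and $y=x+\varepsilon$. We proceed in three steps.

*Step 1: the residual correlates with the signal.* Let $y\in\mathcal G$ satisfy (P2). Then $\langle R(y),\varepsilon'\rangle$ has standard deviation at most $1.1\lambda/\Gamma^2$. Hence $|\langle R(y),x'\rangle|>\lambda/2$ with probability greater than $6e^{-\Gamma}$, and (P1) gives $\|P_{\mathcal S}R(y)\|\ge\rho/2$. Thus
$$\mathbb E\|P_{\mathcal S}R(y)\|^2\ge\rho^2/5.$$
Since $R$ is odd and $y$ is symmetric, $\mathbb ER(y)=0$. The Gaussian Poincaré inequality, applied to $d$ coordinates, gives
$$\mathbb E\big\|P_{\mathcal S}\mathbb E[R(y)\mid\varepsilon]\big\|^2\le d\tau^2\le\rho^2/\Gamma^2.$$
Let $\tilde x$ be an independent copy of $x$. By Fact C.1,
$$\mathbb E\langle R(y),x\rangle=\tfrac12\mathbb E\langle R(x+\varepsilon)-R(\tilde x+\varepsilon),\,x-\tilde x\rangle\ge\mathbb E\big\|R(y)-\mathbb E[R(y)\mid\varepsilon]\big\|^2\ge\frac{\rho^2}6. \tag{A.3}$$

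*Step 2: this forces a large moment.* Let $H=\mathbb E[x^{\otimes q}(x^{\otimes q})^\top]$. Its rank is at most $\binom{d+q-1}q\le(2ed/q)^q$, and $x^{\otimes q}$ lies in its range almost surely. For every $u$, Cauchy–Schwarz gives
$$|\langle u,x\rangle|^q\le\big(\mathbb E_{x'}\langle u,x'\rangle^{2q}\big)^{1/2}\big((x^{\otimes q})^\top H^+x^{\otimes q}\big)^{1/2}.$$
The last quadratic form has mean $\mathrm{rank}\,H$. Substitute $u=R(y)$, take expectations, and apply Cauchy–Schwarz again:
$$\big(\mathbb E|\langle R(y),x\rangle|^q\big)^2\le(2ed/q)^q\;\mathbb E\langle R(y),x'\rangle^{2q}.$$
By Jensen's inequality, replacing $x'$ by $y'$ can only increase the right side. Define $g(y)=\|\langle R(y),y'\rangle\|_{L^p(y')}$. With (A.3) we obtain
$$\|g\|_{L^p}\ge\frac{\rho^2}6\sqrt{\frac q{2ed}}\ge5\lambda .$$

*Step 3: the moment is large for most $y$.* By (A.1), every 1-Lipschitz $f$ has $\|f-\mathbb Ef\|_{L^p}\le(6\,p!)^{1/p}b\le pb$. Applied to linear functions, this shows that $g$ is $pb$-Lipschitz. Applied to $g$, it gives $\|g-\mathbb Eg\|_{L^p}\le(pb)^2\le\lambda/10$. Hence $\mathbb Eg\ge4.9\lambda$, and by Chebyshev's inequality $g>3\lambda$ with probability at least $0.99$. Now (A.2) applies on $\mathcal G\cap\{g>3\lambda\}$. ∎

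### A.2 The graph on held-out points

Let $m=\lfloor N/\Gamma^{38}\rfloor$. Fix disjoint index sets $I$ and $J$, called *sources* and *targets*, with $2m\le|I|\le4m$ and $m\le|J|\le2m$. Put $T=I\cup J$, so that $|T|/N\le\Gamma^{-37}$. Let $Z$ consist of the points outside $T$, and let $R=R_Z$.

Call $j\in J$ a *neighbor* of a vector $y$ if $|\langle R(y),y_j\rangle|>\lambda+\gamma$. Call it a *strong neighbor* if this quantity exceeds $\lambda+2\gamma$. A pair $(i,j)\in I\times J$ is a *link* if $j$ is a neighbor of $y_i$. We first show that links are edges of the actual SSC graph.

**Lemma A.4.** W.o.p., every link $(i,j)$ has $|c_{ij}|\ge\gamma/(3\Gamma^2)$.

*Proof.* Fix $(i,j)\in I\times J$. Let $a$ and $r$ be the Lasso solution and residual of $y_i$ on all points except $i$ and $j$. Let $a^\circ$ and $r^\circ=R(y_i)$ be its solution and residual on $Z$. Put $T'=T\setminus\{i,j\}$.

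*The solution $a$ puts little weight on $T'$.* W.o.p. all points other than $j$ satisfy (P2) and have pairwise inner products at most $1.1\nu h$ in modulus. Then $\|a\|_1\le\nu^2/\lambda$ and $\|Ya\|\le1.1\nu$. The identity
$$a_l\|y_l\|^2=\langle Ya,y_l\rangle-\sum_{l'\ne l}a_{l'}\langle y_{l'},y_l\rangle$$
gives $\|a\|_\infty\le1.5+1.4\nu h/\lambda\le2\Gamma^4$.

Condition on $y_i$ and on the unordered set of the $N-2$ dictionary points. By exchangeability, those indexed by $T'$ form a uniformly random subset of size $|T'|$. So Fact C.5 gives, w.o.p.,
$$\|a_{T'}\|_1\le2\Gamma^{-37}\nu^2/\lambda+2\Gamma^5 .$$

*The two residuals are close.* We have $r^\circ-r=Ya-Za^\circ$. The optimality conditions give $\langle r,Ya\rangle=\lambda\|a\|_1$ and $\langle r,Za^\circ\rangle\le\lambda\|a^\circ\|_1=\langle r^\circ,Za^\circ\rangle$. Also $|\langle r^\circ,y_l\rangle|\le\lambda$ for $l\notin T$. Therefore
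$$\|r^\circ-r\|^2\le\langle r^\circ,Ya\rangle-\lambda\|a\|_1\le\sum_{l\in T'}|a_l|\,|\langle r^\circ,y_l\rangle| .$$
Each $y_l$ with $l\in T'$ is independent of $r^\circ$, so w.o.p. $|\langle r^\circ,y_l\rangle|\le1.1\nu h$. Thus
$$\|r^\circ-r\|^2\le3\Gamma^{-31}+3\Gamma^8/\sqrt d\le\big(\gamma/(2h)\big)^2 .$$

*The edge has large weight.* The point $y_j$ is independent of $r^\circ-r$. By (P1), w.o.p. $|\langle r^\circ-r,y_j\rangle|\le\gamma/2$. So if $(i,j)$ is a link, then $|\langle r,y_j\rangle|\ge\lambda+\gamma/2$.

Let $r_i$ be the residual in (1.1). It is also the Lasso residual of $y_i-c_{ij}y_j$ on all points except $i$ and $j$. The residual map is 1-Lipschitz, so $\|r_i-r\|\le|c_{ij}|\|y_j\|$. Since $|\langle r_i,y_j\rangle|\le\lambda$, we get $\gamma/2\le|c_{ij}|\|y_j\|^2$. Property (P2) finishes the proof. ∎

Put $I_\ell=I\cap V_\ell$ and $\kappa=\lfloor mk/(60N)\rfloor$. Note that $\kappa\ge k/\Gamma^{39}\ge\Gamma^{50}$.

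**Lemma A.5.** W.o.p., for all $\ell$ and all $W\subseteq[N]$, the number of links with exactly one end in $W$ is at least
$$\frac\kappa{16}\min\{|I_\ell\cap W|,\ |I_\ell\setminus W|\}.$$

*Proof.* Fix $\ell$, and let $y\sim Q_\ell$ denote a fresh point. Condition on a dictionary $Z$ for which Lemma A.3 applies. We expose the targets and then the sources.

*Targets.* For each $y$ in the set given by Lemma A.3, the number of strong neighbors is binomial with mean at least $2\kappa$. By Fact C.5 and Markov's inequality, w.o.p. over the targets, $y$ has at least $\kappa$ strong neighbors with probability at least $0.8$. For such $y$, let $\mathcal D(y)$ consist of the first $\kappa$ of them. For other $y$, set $\mathcal D(y)=\emptyset$.

W.o.p. Lemma A.1 also holds for the targets. Suppose $\|y-\tilde y\|\le3h$, and that $s\le K$ targets satisfy $|\langle R(y)-R(\tilde y),y_j\rangle|\ge\gamma$. Then $s\gamma^2\le(2\nu)^2(3h)^2$, so $s\le36\Gamma^{32}$. This is far below both $K$ and $\kappa/8$. Consequently:

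> **(∗)** If $\|y-\tilde y\|\le3h$, all but at most $\kappa/8$ strong neighbors of $\tilde y$ are neighbors of $y$.

Fix such targets. Let $J^*$ be the set of $j\in J$ with $\Pr(j\in\mathcal D(y))\ge\kappa/(16m)$. Then $\mathbb E|\mathcal D(y)\setminus J^*|\le\kappa/8$. By Markov's inequality, $|\mathcal D(y)\cap J^*|\ge\kappa/2$ with probability at least $0.8-0.25>1/2$.

Call $B\subseteq J^*$ *heavy* if $\Pr(|\mathcal D(y)\cap B|\ge\kappa/4)\ge1/4$. Every partition of $J^*$ into two parts has a heavy part. If $B$ is heavy, (P3) and (∗) give
$$\Pr(y\text{ has fewer than }\kappa/8\text{ neighbors in }B)\le6e^{-\Gamma}. \tag{A.4}$$

*Sources.* W.o.p. $|I_\ell|\ge\pi_0m$. Given their labels, these sources are independent with law $Q_\ell$. We claim that w.o.p. the following hold.

1. Each $j\in J^*$ lies in $\mathcal D(y_i)$ for at least $\pi_0\kappa/32$ indices $i\in I_\ell$.
2. For every $A\subseteq J^*$ with $J^*\setminus A$ heavy, at most $\pi_0|A|/128$ sources in $I_\ell$ have fewer than $\kappa/8$ neighbors in $J^*\setminus A$.

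The first follows from Fact C.5. For the second, put $t=\lfloor\pi_0|A|/128\rfloor+1$. By (A.4), a given $A$ fails with probability at most $(6Ne^{-\Gamma})^t$. By (3.1), at most $(N+1)^{128t/\pi_0}\le e^{\Gamma t/4}$ sets have a given value of $t$. Summing over $t\ge1$ proves the claim.

*Cuts.* Replacing $W$ by its complement if necessary, assume that $J^*\setminus W$ is heavy. Put $A=J^*\cap W$ and $U=I_\ell\cap W$.

If $|U|\ge\pi_0|A|/64$, then by property 2 at least half of the sources in $U$ have at least $\kappa/8$ neighbors outside $W$. This gives $\kappa|U|/16$ crossing links.

Otherwise, property 1 gives more than $2\kappa|U|$ pairs $(i,j)$ with $i\in I_\ell$ and $j\in A\cap\mathcal D(y_i)$. At most $\kappa|U|$ of them have $i\in U$. The rest are crossing links. ∎

### A.3 Proof of Theorem 3.1

*The cut bound.* Partition $[N]$ into fixed blocks with sizes between $m$ and $2m$. There are at most $2\Gamma^{38}$ blocks. For each pair of blocks, apply Lemmas A.4 and A.5 with $I$ their union and $J$ a third block.

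Given $W$ and $\ell$, let $w=\min\{|V_\ell\cap W|,|V_\ell\setminus W|\}$. Some pair of blocks contains at least $w/(2\Gamma^{38})$ points of each of these two sets. Hence
$$\mathrm{cut}(W)\ge\frac\kappa{16}\cdot\frac w{2\Gamma^{38}}\cdot\frac\gamma{3\Gamma^2}\ge\frac{kw}{\Gamma^{93}\sqrt d}.$$
Since $k\ge\theta d/\Gamma^{11}$, this proves (3.2).

*The spectral gap.* Put $\alpha=\Gamma^{-104}\theta\sqrt d$ and $\Lambda=\Gamma^3\sqrt d$. W.o.p. $\|c_i\|_1\le\nu^2/\lambda\le\Lambda$ for all $i$, and $|V_\ell|\ge\pi_0N/2$ for all $\ell$. By (3.2), all degrees are positive. For $f\in\mathbb R^N$ define
$$\mathcal E(f)=\sum_{i,j}|c_{ij}|(f_i-f_j)^2,\qquad \|f\|_D^2=\sum_{i,j}|c_{ij}|(f_i^2+f_j^2).$$
From $f_j^2\le2f_i^2+2(f_i-f_j)^2$ we get
$$\|f\|_D^2\le3\Lambda\|f\|^2+2\mathcal E(f). \tag{A.5}$$

By the Courant–Fischer theorem, it suffices to bound $\mathcal E(f)/\|f\|_D^2$ from below for unit vectors $f$ that sum to zero on every cluster. If $\mathcal E(f)>\Lambda$, the ratio is at least $1/5$. So assume $\mathcal E(f)\le\Lambda$.

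Choose $\ell$ with $\sum_{V_\ell}f_i^2\ge1/L\ge1/\Gamma$. Let $t$ be a median of $f$ on $V_\ell$, and put $g=f-t\mathbf 1$. Then $t^2\le2/|V_\ell|$, so $\|g\|^2=1+Nt^2\le2\Gamma$. Also $\sum_{V_\ell}g_i^2\ge1/\Gamma$.

The superlevel sets of $g_+^2$ and $g_-^2$ at positive levels contain at most half of $V_\ell$. Integrate (3.2) over these sets, then use Cauchy–Schwarz and (A.5):
$$\frac\alpha\Gamma\le\sum_{i,j}|c_{ij}|\,|g_i-g_j|\,(|g_i|+|g_j|)\le\sqrt{2\,\mathcal E(f)\,\|g\|_D^2}\le\sqrt{14\,\Gamma\Lambda\,\mathcal E(f)} .$$
Since $\|f\|_D^2\le5\Lambda$, the ratio is at least $\alpha^2/(70\Gamma^3\Lambda^2)\ge\Gamma^{-220}\theta^2$. ∎

## APPENDIX B: PROOFS FOR SEPARATED SUBSPACES

We keep the notation of Appendix A.

*Proof of Theorem 3.2.* Apply Theorem 3.1 to each cluster alone, with $L=1$ and case (c) of Assumption 3.2. Except with probability $Le^{-\Gamma/4}$, each of these graphs is connected and has second eigenvalue at least $\Gamma^{-220}\theta^2$. If SEP holds, the solution of (1.1) also solves the problem restricted to its own cluster, whose solution is unique. The full graph is then the disjoint union of these graphs. This proves part 1.

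For part 2, let $r$ be the residual of $y_i$ on the other points of its own cluster, and let $\mathcal S$ be the subspace of that cluster. Let $y'$ be a point of another cluster, with subspace $\mathcal S'$. By Fact C.1, it suffices to show that w.o.p. $|\langle r,y'\rangle|<\lambda$.

Given the other points, $r$ is an odd 1-Lipschitz function of the symmetric vector $y_i$. So (A.1) gives $|\langle r,P_{\mathcal S}y'\rangle|\le h\|P_{\mathcal S}y'\|$ w.o.p. The clean part of $y'$ has covariance at most $b^2P_{\mathcal S'}$, so
$$\mathbb E\|P_{\mathcal S}y'\|^2\le b^2\,\mathrm{aff}(\mathcal S,\mathcal S')^2+\sigma^2d/n\le2\Gamma^{-8}.$$
By (A.1), w.o.p. $\|P_{\mathcal S}y'\|\le2\Gamma^{-4}$. Hence $|\langle r,P_{\mathcal S}y'\rangle|\le2\Gamma^{-2}/\sqrt d$.

The vector $P_{\mathcal S^\perp}r$ is independent of $y'$, and its law is invariant under rotations of $\mathcal S^\perp$. By the spherical cap bound in Fact C.2 and by (P2), w.o.p.
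$$|\langle P_{\mathcal S^\perp}r,y'\rangle|\le1.21\nu^2\sqrt{2\Gamma/(n-d)}\le\Gamma^{-2}/\sqrt d .$$
Altogether $|\langle r,y'\rangle|\le3\Gamma^{-2}/\sqrt d<\lambda$. ∎

*Proof of Remark 1.* Let $\Sigma$ be the covariance of $Q_\ell$, and put $s(y)=(y^\top\Sigma y)^{1/2}$. Then $\mathbb Es^2=\mathrm{tr}\,\Sigma^2\ge1/d$. The function $s$ is $b$-Lipschitz, so its variance is at most $b^4$. Hence $s(y)\ge1/(2\sqrt d)$ with probability at least $1/2$. Given such a $y$, Fact C.4 bounds the density of $\langle y,y'\rangle$ by $2\sqrt d$. So $|\langle y,y'\rangle|>1/(8\sqrt d)$ with overall probability at least $1/4$.

In the semi-random model, remove the two symmetric noise vectors one at a time. This gives $\Pr(|\langle y,y'\rangle|>2\lambda)\ge\frac14\Pr(|\langle x,x'\rangle|>2\lambda)$. On $|t|\le\sqrt d/2$, the density of $\sqrt d\langle x,x'\rangle$ is at least an absolute constant times $e^{-0.6t^2}$. Integrating over $[2\lambda\sqrt d,\,2\lambda\sqrt d+1]$ gives the stated bound. ∎

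## APPENDIX C: STANDARD FACTS

**Fact C.1 (Lasso; see [19]).** A vector $c$ minimizes $\frac12\|y-Zc\|^2+\lambda\|c\|_1$ if and only if $r=y-Zc$ satisfies $\|Z^\top r\|_\infty\le\lambda$ and $\langle r,Zc\rangle=\lambda\|c\|_1$. The residual $R_Z(y)=r$ is the projection of $y$ onto $\{u:\|Z^\top u\|_\infty\le\lambda\}$. Hence $R_Z$ is odd and 1-Lipschitz, and
$$\langle R_Z(y)-R_Z(\tilde y),\,y-\tilde y\rangle\ge\|R_Z(y)-R_Z(\tilde y)\|^2 .$$
Also $\|r\|\le\|y\|$, $\|Zc\|^2\le\langle y,Zc\rangle$ and $\lambda\|c\|_1\le\|y\|^2/2$. If the entries of $Z$ have a joint density, then almost surely $c$ is unique for every $y$.

**Fact C.2 (Poincaré inequalities and concentration; see [3, Chapter 4]).** Suppose a law satisfies $\mathrm{Var}f\le b^2\mathbb E\|\nabla f\|^2$ for all smooth $f$. Then every 1-Lipschitz $f$ has $\mathrm{Var}f\le b^2$ and $\mathbb Ee^{(f-\mathbb Ef)/b}\le3$. The constants $b^2$ add under convolution. The constant is $\tau^2$ for $\mathcal N(0,\tau^2I)$, and $1/(d-1)$ for the uniform law on the unit sphere of $\mathbb R^d$. A coordinate on that sphere exceeds $t$ in modulus with probability at most $2e^{-dt^2/2}$.

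**Fact C.3 (Klartag [10]).** A log-concave law on $\mathbb R^d$, $d\ge2$, with covariance $\Sigma$ satisfies the Poincaré inequality with $b^2\le C\|\Sigma\|\log d$, for an absolute constant $C$.

**Fact C.4 (Log-concave variables; see [13]).** Sums of independent log-concave variables are log-concave. Let $\xi$ be centered and log-concave, with standard deviation $s>0$. Then $t\mapsto\Pr(\xi>t)$ is log-concave, the density of $\xi$ is at most $1/s$, and $\Pr(|\xi|>ts)\le e^{1-t}$. A coordinate on the unit sphere of $\mathbb R^d$ is log-concave for $d\ge3$.

**Fact C.5 (Chernoff bounds; see [9]).** A binomial variable $X$ satisfies $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$. If $X$ is the sum of a sample drawn without replacement from a list of numbers in $[0,B]$, then $\Pr(X\ge2\mathbb EX+Bt)\le e^{-t}$.
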